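\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\Enum}{\mathbb{E}}
\newcommand{\Pnum}{\mathbb{P}}
\newcommand{\Nnum}{\mathbb{N}}
\newcommand{\vep}{\varepsilon}
\newcommand{\qed}{\hfill $\Box$}

\begin{document}
\title{Range-Renewal Speed and Entropy for Predictable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stationary ergodic process on a countable alphabet which has entropy $0<h<\infty$ although its past determines its future. This note bounds from below the number $R_n$ of distinct values in $n$ independent samples from its marginal, in terms of the number of mistakes needed to guess the process. If $(a+o(1))\log n$ mistakes suffice on average, with $a>0$, then $\varlimsup R_n\log n/n\ge h\lambda$ almost surely, where $(a+\lambda)\log(a+\lambda)-a\log a-\lambda\log\lambda=1$. This constant is optimal. Sharp bounds are also given for power and $\log\log n$ mistake counts. For marginals with infinite entropy and $R_n=o(n/\log n)$, a variational formula for $h$ is proved.
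\end{abstract}

Let $\pi$ be a distribution on $\Nnum$ with $\pi_1\ge\pi_2\ge\cdots>0$, and let $R_n$ count the distinct values among $n$ independent samples from $\pi$. By \cite{Karlin, CXY1},
\begin{equation}\label{slln}
\frac{R_n}{r_n}\to1 \hbox{ almost surely, where } r_n:=\Enum R_n=\sum_x[1-(1-\pi_x)^n].
\end{equation}
Chen, Xie and Ying \cite{CXY2} compare the range-renewal speed $r_n$ with the entropy $S(\pi)=-\sum_x\pi_x\log\pi_x$. They prove that $S(\pi)<\infty$ implies
\begin{equation}\label{slow}
\lim_{n\to\infty}\frac{\log n}{n}\cdot r_n=0,
\end{equation}
and that $S(\pi)=\infty$ implies
\begin{equation}\label{fast}
\varlimsup_{n\to\infty}\frac{(\log n)^{1+\vep}}{n}\cdot R_n=\infty\quad\hbox{almost surely, for all }\vep>0.
\end{equation}
Two examples in \cite{CXY2} show that (\ref{fast}) can fail for $\vep=0$, and that it can fail with $\varliminf$ in place of $\varlimsup$. In fact the identity $S(\pi)=\sum_n(r_{n+1}-r_n)/n$ (see \cite{Zhang}) shows that $S(\pi)=\infty$ is equivalent to $\sum_n r_n/n^2=\infty$. A substantial improvement of (\ref{fast}) therefore needs a quantitative form of its hypothesis. We obtain one from prediction.

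A \emph{process} will mean a stationary ergodic sequence $X=(X_t)_{t\in\mathbb Z}$ on a countable alphabet. Its entropy $h$ is the Kolmogorov--Sinai entropy, that is, the supremum over $j$ of the entropy rates of $(\min(X_t,j))_t$. Put
$$
w_n:=\min_f\Pnum\bigl(f(X_1,\dots,X_{n-1})\ne X_n\bigr),\qquad M_n:=w_1+\cdots+w_n.
$$
Thus $M_n$ is the least expected number of mistakes in guessing $X_1,\dots,X_n$ one after another, the law being known. The sequence $w_n$ is non-increasing. We call $X$ \emph{predictable} if $w_n\to0$, equivalently if $M_n=o(n)$, or if $X_0$ is a function of $(X_t)_{t<0}$. Throughout, $R_n$ and $r_n$ refer to \emph{independent} samples from the marginal $\pi$ of $X$, not to the trajectory of $X$.

\begin{prop}\label{prop}
$S(\pi)=\infty$ if and only if $\pi$ is the marginal of a predictable process with $0<h<\infty$.
\end{prop}

So (\ref{fast}) says precisely what follows from $0<h<\infty$ and $M_n=o(n)$. We determine how far it improves when $M_n$ is smaller. For $a,\lambda\ge0$ let
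$$
\Phi(a,\lambda):=\int_0^a\log\Bigl(1+\frac\lambda v\Bigr)dv=(a+\lambda)\log(a+\lambda)-a\log a-\lambda\log\lambda .
$$
For $a>0$ let $\psi(a)\in(0,\infty)$ be the solution of $\Phi(a,\psi(a))=1$, and let $\psi(0):=\infty$. The first theorem treats the exponent $\vep=0$.

\begin{thm}\label{thm1}
Let $0<h<\infty$.

\noindent(1) If a process with marginal $\pi$ and entropy $h$ has $a:=\varliminf M_n/\log n<\infty$, then almost surely
$$
\varlimsup_{n\to\infty}\frac{\log n}{n}\cdot R_n\ge h\,\psi(a).
$$
In particular, $M_n=o(\log n)$ gives (\ref{fast}) with $\vep=0$.

\noindent(2) The constant is optimal. Let $a>0$, and let $\pi$ be any distribution for which $r_n\log n/n$ has a finite limit $c>h\,\psi(a)$. Then some process with marginal $\pi$ and entropy $h$ has $w_n\le a/n$ for all large $n$.
\end{thm}

The second theorem treats $\varliminf$ and negative $\vep$.

\begin{thm}\label{thm2}
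Let $0<\beta<1$, and consider processes with entropy $0<h<\infty$.

\noindent(1) If $M_n=O(n^{1-\beta})$, then almost surely
$$
\varliminf_{n\to\infty}\frac{(\log n)^{1/\beta}}{n}\cdot R_n>0 .
$$
For some process with $M_n=O(n^{1-\beta})$ this lower limit is finite.

\noindent(2) If $\varliminf M_n/\log\log n<1/\log(1/\beta)$, then almost surely
$$
\varlimsup_{n\to\infty}\frac{(\log n)^{\beta}}{n}\cdot R_n=\infty .
$$
For some process with $M_n\le\log\log n/\log(1/\beta)+O(1)$ this upper limit is finite.
\end{thm}

The third theorem concerns the distributions that (\ref{slow}) and (\ref{fast}) leave undecided, those which satisfy both. For such a distribution of infinite entropy, the rate of divergence of
$$
\Lambda(y):=\sum_{m\le e^y}\frac{r_m}{m^2}
$$
gives the best rate of prediction, in every ergodic system of finite positive entropy.

\begin{thm}\label{thm3}
Suppose that $S(\pi)=\infty$ and that (\ref{slow}) holds. Let $T$ be an invertible ergodic measure-preserving map of a standard probability space, with entropy $0<h<\infty$. Then
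$$
h=\inf_X\ \varlimsup_{n\to\infty}\bigl[\Lambda(n)-\Lambda(1/w_n)\bigr],
$$
where $X$ runs over the processes $X_t=X_0\circ T^t$ which generate the $\sigma$-field and have marginal $\pi$.
\end{thm}

Predictable countable generators go back to Rokhlin \cite{Rokhlin} and Parry \cite{Parry}. Kalikow \cite{Kalikow} builds one in which each letter tells how far back to look in order to find the next. Two-sided generators with a prescribed marginal are due to Grillenberger and Krengel \cite{GK}. For finite alphabets, sharp relations between entropy and prediction error are in \cite{FM}, and a recent survey of $r_n$ is \cite{Debowski}. Proposition \ref{prop} may well be folklore, but we know of no earlier result on the optimal rate of prediction for a given marginal of infinite entropy. Some standard devices are borrowed below: describing a word by the mistakes of a predictor, arithmetic coding, generalized Fibonacci trees (a lattice form of Kakutani's interval splitting), and Latin hypercube sampling.

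\medskip
We fix some notation. Put $I(x):=-\log\pi_x$ and $\tau(y):=\pi\{I>y\}$. Partition $(0,1)$ into the intervals $J_x:=[\sum_{z>x}\pi_z,\sum_{z\ge x}\pi_z)$, and let $F(u):=x$ on $J_x$. Then $F$ maps Lebesgue measure to $\pi$. The function $Q:=I\circ F$ is non-increasing, and $Q(u)>y$ if and only if $u<\tau(y)$. Put $G(u):=\int_u^1Q$, so that $G(0)=S(\pi)$. We write $H$ for the binary entropy function, and $C,\kappa$ for positive constants which may change from line to line.

\medskip
\noindent\textit{Proof of Proposition \ref{prop}}. \;
If $S(\pi)<\infty$, then $h$ is the conditional entropy of $X_0$ given the past, which vanishes for a predictable process.

Let $S(\pi)=\infty$. Take i.i.d.\ fair bits $Y_t$, and put $V_t:=\sum_{j\ge0}2^{-j-1}Y_{t+j}$ and $X_t:=F(V_t)$. The numbers $v_n:=\tau(n\log4)$ have infinite sum. Choose $k_n\ge1$ with $v_n/2\le2^{-k_n}\le v_n$. Any two of the events
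$$
\{Y_{-n-1}=1,\ Y_{-n}=\cdots=Y_{-n+k_n-1}=0\}
$$
are disjoint or independent. By the Erd\H os--R\'enyi form of the Borel--Cantelli lemma, infinitely many of them occur almost surely. On the $n$th one, $\pi_{X_{-n}}<4^{-n}$, so $X_{-n}$ locates $V_0\equiv2^nV_{-n}$ modulo $1$ to within $2^{-n}$. Hence $X_0$ and $Y_0$ are functions of $(X_t)_{t<0}$, and $h=\log2$. \qed

\begin{lem}\label{lem1}
(1) For $\beta>0$, the quantities $(\log n)^\beta r_n/n$ and $y^\beta\tau(y)$ have the same upper limit and the same lower limit at infinity. For $\beta=1$ these are also the upper and lower limits of $uQ(u)$ as $u\to0$.

\noindent(2) Assume (\ref{slow}). As $y\to\infty$, the difference $\Lambda(y)-G(1/y)$ has a finite limit, and for fixed $K>0$,
\begin{equation}\label{small}
G\Bigl(\frac1{Ky}\Bigr)-G\Bigl(\frac1y\Bigr)\to0,\qquad\int_0^{1/y}\min(Q(u),Ky)\,du\to0 .
\end{equation}
\end{lem}
\noindent\textit{Proof}. \;
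We have $r_n/n=\sum_x\pi_x\phi_n(\pi_x)$, where $\phi_n(p):=[1-(1-p)^n]/(np)$ lies between $1-np/2$ and $\min(1,1/(np))$. So for $0<\delta<1$,
\begin{equation}\label{sandwich}
(1-n^{-\delta})\,\tau((1+\delta)\log n)\le\frac{r_n}{n}\le\tau((1-\delta)\log n)+n^{-\delta}.
\end{equation}
This gives the first claim of (1). The second holds because, when $uy=c$, the inequalities $uQ(u)>c$ and $y\tau(y)>c$ are equivalent.

Under (\ref{slow}) we thus have $Q(u)\le\delta/u$ near $0$, for each $\delta>0$. For small $\delta$ and large $y$, the two quantities in (\ref{small}) are then bounded in absolute value by $\delta|\log K|$ and $\delta+\delta\log(K/\delta)$. This proves (\ref{small}). Splitting the sum at $m=1/p$ shows that
$$
\sum_{m\le e^y}\frac{\phi_m(p)}m-\min(y,-\log p)
$$
is bounded uniformly in $p$ and $y\ge0$, and it converges as $y\to\infty$. By bounded convergence, $\Lambda(y)-\int_0^1\min(Q,y)$ converges. For large $y$ we have $Q\le y$ on $[1/y,1)$, so this integral is $G(1/y)+o(1)$ by (\ref{small}). \qed

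\medskip
From now on we guess $X_n$ by its smallest most probable value given $X_1,\dots,X_{n-1}$. Put $\xi_n:=I(X_n)$ if the guess is wrong, and $\xi_n:=0$ otherwise. Since $Q$ is non-increasing, every non-decreasing $g$ with $g(0)=0$ satisfies
\begin{equation}\label{rearr}
\Enum g(\xi_n)\le\int_0^{w_n}g(Q(u))\,du .
\end{equation}

\begin{lem}\label{lem2}
Let $X$ be predictable with $0<h<\infty$, and put $B_N:=\xi_1+\cdots+\xi_N$. Then $\varliminf B_N/N\ge h$ almost surely, and
\begin{equation}\label{mean}
\varliminf_{N\to\infty}\frac1N\sum_{n\le N}\int_0^{w_n}\min(Q(u),hN)\,du\ge h .
\end{equation}
\end{lem}
\noindent\textit{Proof}. \;
Let $g_n$ be the indicator that the guess of $X_0$ from the preceding $n-1$ letters is wrong. By martingale convergence, $g_n\to0$ almost surely. The ergodic theorem, applied to $\sup_{n\ge m}g_n$ for large $m$, shows that almost surely there are $o(N)$ mistakes up to time $N$.

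Fix $h'<h$, and $\delta\in(0,1/2)$ with $h'':=h'+H(\delta)+\delta<h$. A word of length $N$ is determined by its set $D$ of mistakes and its letters on $D$. So the sum of $e^{-B_N}$ over the words with a given $D$ is at most $1$. Hence at most $e^{N(h'+H(\delta))}$ words have $|D|\le\delta N$ and $B_N\le h'N$. Those among them of probability at most $e^{-h''N}$ have total probability at most $e^{-\delta N}$, which is summable. On the other hand, apply the Shannon--McMillan--Breiman theorem to $\min(X_t,j)$ with $j$ large. It shows that almost surely the observed word has probability at most $e^{-h''N}$ for all large $N$. Therefore $B_N>h'N$ eventually.

Finally, $\sum_{n\le N}\min(\xi_n,hN)\ge\min(B_N,hN)$. So (\ref{mean}) follows from Fatou's lemma and (\ref{rearr}). \qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm1}}. \;
For (1), note that $X$ is predictable. We may assume that $\varlimsup r_n\log n/n$ is finite. Take $c'$ larger than it and $0<h'<h$, and put $\lambda:=c'/h'$. By Lemma \ref{lem2}, almost surely $B_{n-1}\ge h'n$ for all large $n$, and then
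$$
\log B_n-\log B_{n-1}\le\log\Bigl(1+\frac{\xi_n}{h'n}\Bigr).
$$
Sum over $n\le N$ and use $\log B_N\ge\log(h'N)$. Fatou's lemma gives
$$
\varliminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\Enum\log\Bigl(1+\frac{\xi_n}{h'n}\Bigr)\ge1 .
$$
By Lemma \ref{lem1}, $Q(u)\le c'/u$ near $0$. So by (\ref{rearr}) each term is finite, and for large $n$ it is at most $\Phi(nw_n,\lambda)/n$. Let $\ell_N:=\sum_{n\le N}1/n$. Since $\Phi$ is concave in its first variable,
$$
\sum_{n\le N}\frac{\Phi(nw_n,\lambda)}n\le\ell_N\,\Phi(M_N/\ell_N,\lambda).
$$
Hence $\Phi(a,\lambda)\ge1$, that is, $c'\ge h'\psi(a)$. With (\ref{slln}) this proves (1).

For (2) we place the times on a binary tree, and let the letter at each vertex announce everything in its right subtree. Put $\lambda:=c/h$ and $q_0:=a/(a+\lambda)$. Then $(a+\lambda)H(q_0)=\Phi(a,\lambda)>1$, and so
\begin{equation}\label{q0}
q_0/H(q_0)<a,\qquad(1-q_0)/H(q_0)<\lambda .
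\end{equation}

\textit{Step 1: the tree.} For coprime positive integers $b,d$, define $\rho>1$ by $\rho^{-b}+\rho^{-d}=1$. Put
$$
q:=\rho^{-b},\qquad\theta:=\frac{\log\rho}{(\rho-1)H(q)},\qquad\theta':=(1-q)\theta .
$$
Let $b,d\to\infty$ with $b/d\to\log q_0/\log(1-q_0)$. Then $\rho\to1$, $q\to q_0$ and $\theta\to1/H(q_0)$. By (\ref{q0}) we can fix $b,d$ so that
\begin{equation}\label{choice}
\rho q\theta<a,\qquad\lambda\rho^{-2}-\theta'>(1-q)(\lambda\rho-\theta')>0 .
\end{equation}
Let $\sigma_k$ be the empty word for $k\le0$, and define by concatenation
$$
\sigma_k:=\sigma_{k-b}\;k\;\sigma_{k-d}\quad(k\ge1),\qquad L_k:=|\sigma_k|+1 .
$$
The letter $k$ occurs $f_{j-k}$ times in $\sigma_j$, where $f_i=0$ for $i<0$, $f_0=1$, and $f_i=f_{i-b}+f_{i-d}$ for $i\ge1$. Thus $f_i\rho^{-i}\le1$ is the renewal sequence for steps $b,d$ taken with probabilities $q,1-q$. By the renewal theorem it tends to $\log\rho/H(q)$. Summing over $k$ gives $L_j\sim\theta\rho^j$, and the frequency of $k$ in $\sigma_j$ tends to $(\rho-1)\rho^{-k}$.

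For $j>l$, the word $\sigma_j$ consists of words $\sigma_i$ with $l-\max(b,d)<i\le l$, separated by single letters. Taking $l$ large, we see that the above frequencies hold uniformly in long subwords. We also see that, after truncation of the letters at any fixed level, the number of subwords grows subexponentially with their length. The uniformly shifted words $\sigma_j$ are tight, because the frequencies sum to $1$. An ergodic component of a weak limit is a process $K$ of entropy zero, all of whose finite words occur in some $\sigma_j$, with
$$
\Pnum(K_0=k)=(\rho-1)\rho^{-k},\qquad k\ge1 .
$$

Every letter $k$ in $\sigma_j$ is the displayed letter of a copy of $\sigma_k$. By induction, this copy is a prefix either of $\sigma_j$ or of the word $\sigma_{k'-d}$ following some letter $k'$. So if $K_t=k$, then $K$ reads $\sigma_k$ on $(t-L_{k-b},t+L_{k-d})$. Moreover the \emph{parent} $t':=t-L_{k-b}$ and its letter $k':=K_{t'}$ satisfy
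\begin{equation}\label{parent}
k'\ge k+d,\qquad t+L_{k-d}\le t'+L_{k'-d}.
\end{equation}

\textit{Step 2: the process.} Let $Z$ be a finite-valued i.i.d.\ process of entropy $h$, independent of $K$. Arithmetic coding assigns to each $Z$-word a subinterval of $[0,1)$ whose length is its probability, in a nested way. Let $U_t$ be the uniform variable so coded by $Z_t,Z_{t+1},\dots$, and put
$$
V_t:=\rho^{-K_t}\bigl(1+(\rho-1)U_t\bigr),\qquad X_t:=F(V_t).
$$
Then $V_t$ is uniform on $(0,1)$. So $X$ is a process with marginal $\pi$ and entropy at most $h$. Knowing $(K_t,Z_t,\dots,Z_{t+m-1})$ amounts to knowing an interval $\Delta_t(m)$ containing $V_t$. Put $m_k^-:=\lfloor\lambda\rho^{k-2}\rfloor$ and $m_k^+:=\lceil\lambda\rho^{k+1}\rceil$. We claim that
\begin{eqnarray}
\Pnum\bigl(K_t=k,\ J_{X_t}\not\subset\Delta_t(m_k^-)\bigr)&\le&Ce^{-\kappa\rho^k},\label{read}\\
\Pnum\bigl(K_t=k,\ \Delta_t(m)\not\subset J_{X_t}\bigr)&\le&Ce^{-\kappa m}\qquad(m\ge m_k^+).\label{write}
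\end{eqnarray}
Indeed, by Lemma \ref{lem1}, on $\{K_t=k\}$ the number $-\log|J_{X_t}|=Q(V_t)$ lies between $(c-o(1))\rho^{k-1}$ and $(c+o(1))\rho^k$. By Hoeffding's inequality, for each $\delta>0$ the number $-\log|\Delta_t(m)|$ is within $\delta m+O(k)$ of $hm$, except with probability exponentially small in $m$. Recall that $h\lambda=c$. Outside these exceptions, the first interval in (\ref{read}) is at most $Ce^{-\kappa\rho^k}$ times as long as the second, and in (\ref{write}) the ratio is at most $Ce^{-\kappa m}$. Now, given two partitions of $(0,1)$ into intervals, consider the points whose first interval is at most $\eta$ times as long as their second and is not contained in it. They have measure at most $2\eta$, since they lie within relative distance $\eta$ of an end of their second interval. The claim follows.

\textit{Step 3: guessing $X_0$ from $(X_t)_{-n<t<0}$.} Write $k:=K_0$. Since $L_{k-b}\sim q\theta\rho^k$,
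$$
\Pnum(L_{K_0-b}\ge n)\le(1+o(1))\rho q\theta/n .
$$
Suppose $L_{k-b}<n$. Follow parents from $0$, taking at least one step, until reaching a time $t$ whose letter $k':=K_t$ has $\rho^{k'}\ge\sqrt n$. Either $t=-L_{k-b}$ or $|t|=O(\sqrt n)$, so $-n<t<0$ for large $n$. By (\ref{parent}), $t+L_{k'-d}\ge L_{k-d}$, and in particular $(t,k')$ determines $K_0$. Also $\rho^k\le(1-q)\rho^{k'}$. So (\ref{choice}) gives, for large $n$ and a fixed $\kappa'>0$,
\begin{eqnarray*}
t+m_{k'}^--m_k^+&\ge&L_{k-d}-L_{k'-d}+m_{k'}^--m_k^+\\
&=&(\lambda\rho^{-2}-\theta')\rho^{k'}-(\lambda\rho-\theta')\rho^k+o(\rho^{k'})\ \ge\ \kappa'\sqrt n .
\end{eqnarray*}
Put $m:=m_k^++\lfloor\kappa'\sqrt n\rfloor$. If $J_{X_t}\subset\Delta_t(m_{k'}^-)$, then the letter $X_t$ forces the values of $K_0,Z_0,\dots,Z_{m-1}$. If also $\Delta_0(m)\subset J_{X_0}$, it forces $X_0$. Sum (\ref{read}) over all $-n<t<0$ and all $k'$ with $\rho^{k'}\ge\sqrt n$, and sum (\ref{write}) over $k$. This shows that one of the two inclusions fails with probability $o(1/n)$. Hence $w_n\le(1+o(1))\rho q\theta/n$, which is less than $a/n$ for large $n$. We have also shown that $Z_0$ is a function of $X$, so the entropy of $X$ is exactly $h$. \qed

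\medskip
\noindent\textit{Proof of Theorem \ref{thm2}}. \;
Both hypotheses make $X$ predictable. By (\ref{slln}) and Lemma \ref{lem1} it is enough to estimate $\tau$.

For (1), we get from (\ref{mean}) that, for all large $N$ and all $y>0$,
$$
2h/3\le yM_N/N+hN\tau(y).
$$
Take $N=\lceil Cy^{1/\beta}\rceil$, with $C$ so large that the first term on the right is at most $h/3$. Then $\tau(y)\ge1/(3N)$ for all large $y$, as required.

For (2), suppose that $\tau(y)=O(y^{-\beta})$, and let $0<\beta'<\beta$. Then $\Enum I(X_0)^{\beta'}<\infty$, so by the ergodic theorem
$$
B_N\le\Bigl(\sum_{n\le N}I(X_n)^{\beta'}\Bigr)^{1/\beta'}=O(N^{1/\beta'})\quad\hbox{almost surely.}
$$
By Lemma \ref{lem2} there are infinitely many mistakes. Their times $t_1<t_2<\cdots$ satisfy $h(t_{j+1}-1)/2\le B_{t_j}=O(t_j^{1/\beta'})$ for large $j$. Hence $\log\log t_j\le j\log(1/\beta')+O(1)$. Fatou's lemma gives $\varliminf M_n/\log\log n\ge1/\log(1/\beta')$, a contradiction when $\beta'$ is close to $\beta$.

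For the examples, let $N_0:=1$ and $N_k:=2^{m_k}$, where $m_1>\beta/(1-\beta)$ is an integer and $m_{k+1}:=\lfloor m_k/\beta\rfloor$. Then $m_k\asymp\beta^{-k}$, and
$$
\tfrac12N_k^{1/\beta}\le N_{k+1}\le N_k^{1/\beta}\qquad(k\ge1).
$$
Let $\zeta$ be a uniform $2$-adic integer, independent of i.i.d.\ fair bits $Y_t$. The \emph{level} $K_t$ of $t$ is the largest $k$ such that $N_k$ divides $\zeta+t$. Thus $\Pnum(K_t\ge k)=1/N_k$. Both processes below have entropy $\log2$.

For (1), let $X_t:=(K_t,Y_t,\dots,Y_{t+N_{K_t}-1})$. For $\beta=1/2$ its marginal is a variant of the second example in \cite{CXY2}. Letters of level $k$ have $I\le2N_k$, so
$$
\tau(2N_k)\le1/N_{k+1}\le2N_k^{-1/\beta},
$$
and the lower limit is finite. A letter of level $k$ at time $t$ determines $X$ on $[t,t+N_k)$, and $t+N_k$ has level at least $k$. So no mistake of level $j$ occurs after a higher level has been seen. For $N_k\le n<N_{k+1}$ this gives
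$$
M_n\le\sum_{j<k}\frac{N_{j+1}}{N_j}+\frac n{N_k}+1=O(n^{1-\beta}).
$$

For (2), when $K_t=k$ let $s\in[0,N_{k+1})$ be the residue of $\zeta+t$ modulo $N_{k+1}$, and put
$$
X_t:=(k,s,Y_{t-s},\dots,Y_{t-s+N_{k+1}-1}).
$$
Such a letter has $I\le2N_{k+1}$. For $2N_k\le y<2N_{k+1}$ and $k\ge1$ we get $\tau(y)\le1/N_k\le(y/2)^{-\beta}$, so the upper limit is finite. Each letter determines $X$ until the next time of higher level, so the levels of successive mistakes increase strictly. At most one $t\in[1,n]$ has $N_{K_t}\ge n$. Hence
$$
M_n\le\#\{k:N_k<n\}+1=\frac{\log\log n}{\log(1/\beta)}+O(1).
$$
\qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm3}}. \;
By Lemma \ref{lem1}, $\Lambda(n)\to\infty$, so the upper limit is infinite unless $X$ is predictable. For predictable $X$ we have $w_n>0$ by (\ref{mean}), and the upper limit equals $\varlimsup\,[G(1/n)-G(w_n)]$. Let $h'>0$ exceed this number, and let $\delta>0$. By (\ref{small}), for a suitable $n_0$ and uniformly in $n_0\le n\le N$,
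\begin{eqnarray*}
\int_0^{w_n}\min(Q,hN)&\le&o(1)+\max\{0,G(1/N)-G(w_n)\}\\
&\le&o(1)+h'+\delta\log(N/n).
\end{eqnarray*}
Each term with $n<n_0$ is at most $o(1)+G(1/N)=o(N)$. Averaging over $n\le N$ and using (\ref{mean}), we get $h\le h'+\delta$. So the infimum is at least $h$.

For the converse, fix an integer $s\ge1$ and numbers $\gamma>\gamma_2>\gamma_1>h/s$. It suffices to find a predictable generator with marginal $\pi$ such that
\begin{equation}\label{goal}
\varlimsup_{n\to\infty}\,[G(1/n)-G(w_n)]\le(s+1)\gamma .
\end{equation}
We split the system into $s$ parts, and the alphabet into bands each contributing about $\gamma$ to $S(\pi)$. Each band will announce the future of one part. Three known results are used.

(a) $T$ is isomorphic to a uniquely ergodic subshift on a finite alphabet \cite{Krieger}. By the variational principle, it therefore has a finite generator $Y$ with $e^{(h+o(1))n}$ words of length $n$.

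(b) Every mixing finite Markov chain with entropy less than $h$ is a factor of $T$. This is Sinai's theorem \cite{Sinai} together with \cite{FO}.

(c) Given finitely many heights with greatest common divisor $1$, and positive weights with sum $1$, the space can be partitioned into Rokhlin towers with these heights and these measures \cite{Alpern}.

\textit{Step 1: splitting the system.} Let $\ell$ be large. By (b), $T$ has as a factor the stationary renewal process with equally likely gaps $\ell$ and $\ell+1$. Encode the $Y$-words of these two lengths injectively by elements of $\{1,\dots,D\}^s$, where $D=e^{(h/s+o(1))\ell}$. At a renewal time $t$, let $Z_t=(Z_t^1,\dots,Z_t^s)$ be the code of the $Y$-word running from $t$ to just before the next renewal. At other times let $Z_t=(0,\dots,0)$. Then $Z$ is a generator. Each $Z^r$ has at most $(\ell+1)(2D)^{n/\ell+1}$ words of length $n$. Fix $\ell$ so that this is at most $e^{\gamma_1n}$ for large $n$. Since a $Z$-word fixes the renewal times in its window,
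\begin{equation}\label{atoms}
\hbox{every $Z$-word of length $n$ has probability at most }4\cdot2^{-n/(\ell+1)} .
\end{equation}

\textit{Step 2: bands and blocks.} Let $u_0:=1$, and let $u_1$ be a small endpoint of one of the intervals $J_x$. For $i\ge1$ let $u_{i+1}$ be the largest such endpoint with $G(u_{i+1})\ge G(u_i)+\gamma$. \emph{Band} $i$ is the finite set of letters $x$ with $J_x\subset[u_{i+1},u_i)$. Write its mass as $1/N_i$. Since $\pi_xI(x)\to0$ and $uQ(u)\to0$,
$$
G(u_{i+1})-G(u_i)\to\gamma,\qquad N_i\sim1/u_i,\qquad N_{i+1}/N_i\to\infty .
$$
By taking $u_1$ small we may assume that $N_1$ is as large as we need, and that $N_{i+1}\ge10N_i$ for $i\ge1$.

We construct disjoint sets $A_i$, $i\ge1$, with $\Pnum(A_i)=1/N_i$, such that the gaps between visits to $A_i$ are within $2i+2$ of $N_i$. In particular these gaps lie in $[N_i/2,2N_i]$. Applying (c) with heights $\lfloor N_i\rfloor-1,\lfloor N_i\rfloor,\lfloor N_i\rfloor+1$ and suitable weights gives a base of measure $1/N_i$ with gaps within $2$ of $N_i$. Among any $2i$ consecutive times, at most $\sum_{1\le j<i}(1+4i/N_j)<2i$ are visits to $A_1\cup\cdots\cup A_{i-1}$. Move each visit to the base forward to the first free time, leaving it in place if it is already free. This map is injective and piecewise a power of $T$, so it preserves measure. Its image is $A_i$. Finally, let $A_0$ be the complement of $\bigcup_{i\ge1}A_i$.

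For $i\ge0$, an \emph{$i$-block} is an interval $[t,t')$ between consecutive visits to $A_{i+1}$. Its \emph{slots} are the visits to $A_i$ in it. As $i\to\infty$, their number $m$ is $(1+o(1))N_{i+1}/N_i$, uniformly. The \emph{message} of the block records its length and, on the translate $[t,t')+\lceil3N_{i+1}\rceil$, the following data relative to $t$:
\begin{itemize}
\item the values of $Z^r$, where $r\equiv i\pmod s$;
\item the visits to $A_1,\dots,A_i$.
\end{itemize}
The visits to $A_j$ are described by at most $5N_{i+1}/N_j$ integers in $[0,2N_j]$. We take $N_1$ so large that $5\sum_{j\ge1}\log(2N_j+1)/N_j<\gamma_2-\gamma_1$. Then for large $i$ there are at most $e^{\gamma_2N_{i+1}}$ messages of $i$-blocks.

\textit{Step 3: a law for the letters in the slots.} Cut $[u_{i+1},u_i)$ into $m\ge1$ equal parts and choose independently a uniform point in each. List these points in uniformly random order as $v_1,\dots,v_m$. Let $\nu_{i,m}$ be the law of the word $(F(v_1),\dots,F(v_m))$. Each letter of this word has law $\pi$ conditioned on band $i$. The density of $(v_1,\dots,v_m)$ is at most $(mN_i)^m/m!\le(eN_i)^m$, so
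$$
\nu_{i,m}(x_1,\dots,x_m)\le(eN_i)^m\pi_{x_1}\cdots\pi_{x_m}.
$$
Since $Q$ is monotone, every word in the support satisfies
$$
\Bigl|\sum_{r\le m}I(x_r)-mN_i\,[G(u_{i+1})-G(u_i)]\Bigr|\le Q(u_{i+1})=o(N_{i+1}).
$$
For the values of $m$ that occur we thus have $\pi_{x_1}\cdots\pi_{x_m}=e^{-(\gamma+o(1))N_{i+1}}$ on the support, and $m\log(eN_i)=o(N_{i+1})$. Therefore
\begin{equation}\label{nu}
\max\nu_{i,m}\le e^{-(\gamma-o(1))N_{i+1}},\qquad\#\,{\rm supp}\,\nu_{i,m}\le e^{CN_{i+1}} .
\end{equation}
With $C$ large enough, the second bound holds for all $i\ge0$.

\textit{Step 4: the process.} Let $E_{i,m}$ be the event that an $i$-block with $m\ge1$ slots starts at time $0$. Order its points lexicographically by $(\hbox{message},Z_0,Z_1,\dots)$. Let $U(\omega)$ be the conditional probability, given $E_{i,m}$, of the points preceding $\omega$. By (\ref{atoms}) there are no atoms, so $U$ is uniform on $E_{i,m}$. Each message, and each value of $(\hbox{message},Z_0,\dots,Z_{n-1})$, corresponds to an interval of values of $U$.

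Divide $[0,1]$ into intervals indexed by the words, with lengths given by $\nu_{i,m}$. Write in the slots of the block the word whose interval contains $U$. Doing the same in every block along the orbit defines $X$. The visits to $A_i$ are exactly the times at which $X$ is in band $i$. For $x$ in band $i$,
$$
\Pnum(X_0=x)=\sum_m\Pnum(E_{i,m})\,m\,N_i\pi_x=\Pnum(A_i)N_i\pi_x=\pi_x .
$$

Call a block \emph{legible} if the interval of its word lies inside the interval of one message. The word then determines the message. For each $m$ there are no more illegible words than messages. So by (\ref{nu}), for large $i$,
\begin{equation}\label{legible}
\Pnum(\hbox{an illegible $i$-block starts at }0)\le e^{-\kappa N_{i+1}} .
\end{equation}
Call a block starting at $t$ \emph{$n$-settled} if the interval of $(\hbox{message},Z_t,\dots,Z_{t+n-1})$ lies inside the interval of one word. These data and $m$ then determine the word. For $j$-blocks with $m$ slots, at most $\#\,{\rm supp}\,\nu_{j,m}$ values of the data fail this condition, and $m\le2N_{j+1}$. By (\ref{atoms}) and (\ref{nu}) there is a constant $C_1$ such that, for $n_i:=\lceil C_1N_{i+1}\rceil$ and large $i$,
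\begin{equation}\label{settled}
\Pnum(\hbox{for some $j\le i$, a $j$-block that is not $n_i$-settled starts at }0)\le e^{-N_{i+1}} .
\end{equation}

\textit{Step 5: guessing $X_0$ from $(X_t)_{-n<t<0}$.} Let $i$ be large and $n\ge8N_{i+s+1}$. For $j=i+1,\dots,i+s$, the observed letters show all $j$-blocks $[t,t')$ with $-7N_{j+1}\le t<t'<0$, together with their words. These blocks cover $[-5N_{j+1},-2N_{j+1})$, so their translates cover $[-N_{j+1},N_{j+1})$. By (\ref{legible}) all of them are legible, except with probability $o(u_{i+1})$. The $s$ values of $j$ include every residue modulo $s$. So we then know $Z$, and the visits to $A_1,\dots,A_{i+1}$, on $[-N_{i+2},N_{i+2})$. In particular $Z_0$ is a function of $X$, and $X$ is a generator.

We make the guess on two assumptions: time $0$ is not a visit to $A_{i+1}$, and $[-2N_1,2N_1]$ contains no visit to $\bigcup_{r>i+1}A_r$. They fail with probability at most
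$$
1/N_{i+1}+(4N_1+1)u_{i+2}=(1+o(1))u_{i+1}.
$$
When they hold, we know the band $j\le i$ of time $0$, the $j$-block containing $0$, and its slots (the second assumption covers the case $j=0$). Since $N_{i+2}/N_{i+1}\to\infty$, we also know the message of this block and $n_i$ values of $Z$ from its start. The start lies in $[-2N_{i+1},0]$. So by (\ref{settled}) these data determine $X_0$, except with probability $o(u_{i+1})$. Altogether $w_n\le2u_{i+1}$.

For $8N_{i+s+1}\le n<8N_{i+s+2}$ we now get from (\ref{small})
$$
G(1/n)-G(w_n)\le G(u_{i+s+2})-G(u_{i+1})+o(1)=(s+1)\gamma+o(1).
$$
This is (\ref{goal}). Letting $\gamma\downarrow h/s$ and then $s\to\infty$ completes the proof. \qed

\begin{rem}
\noindent(1) Let $\pi_x\sim c/(x\log^2x)$ with $c>0$. This includes the critical example of \cite{CXY2}. Then $\tau(y)\sim c/y$, so $r_n\log n/n\to c$. Since $\Phi$ is symmetric, Theorem \ref{thm1} gives
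$$
\inf_X\varliminf_{n\to\infty}\frac{M_n}{\log n}=\inf_X\varlimsup_{n\to\infty}\frac{M_n}{\log n}=\psi(c/h),
$$
the infima being over processes with marginal $\pi$ and entropy $h\in(0,\infty)$. For $h=c$ the value is $0.542\ldots$. We have not decided whether the infima are attained.

\noindent(2) Let $\pi_x\sim c/(x\log^2x\,\log\log x)$ with $c>0$. By (\ref{sandwich}), $r_n\sim cn/(\log n\log\log n)$. So (\ref{slow}) holds, $S(\pi)=\infty$, and
$$
\Lambda(y)-\Lambda(z)=(c+o(1))\log\frac{\log y}{\log z}+o(1)\qquad(y,z\to\infty).
$$
By Theorem \ref{thm3}, in every invertible ergodic system of entropy $0<h<\infty$,
$$
\sup\{\alpha:\ \hbox{some generator with marginal $\pi$ has }w_n=O(n^{-\alpha})\}=e^{-h/c}.
$$
\end{rem}

\end{document}
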